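\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.54cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{exmp}{Model}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\vect}{\mathrm{vec}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\fh}{\widehat f}
\newcommand{\Mh}{\widehat M}
\newcommand{\ph}{\widehat\psi}
\newcommand{\pf}[1]{\medskip\noindent\textbf{#1:}}
\newcommand{\eop}{\hfill$\square$\medskip}
\newcommand{\rf}{\par\smallskip\noindent\hangindent=15pt }

\begin{document}
\title{\bf A Simpler Proof of Asymptotic Normality for the Fourier Method of Dimension Reduction in Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samadi and De Alwis (2023) estimate the central mean subspace of a time series from a Fourier candidate matrix, and derive its asymptotic normality from the theory of dependent U- and V-statistics. We give a proof that uses none of this theory. Up to a negligible term, the estimator is the Gram matrix of a single average in a Hilbert space. Under normality, the result follows by expanding a square. With a trimmed kernel estimate of the density, it follows from a block deletion argument and an integration by parts, under the original rate conditions and regularity conditions stated here. The proof also shows that the limiting covariance must include lagged terms, and that a condition on the trimming bias cannot be omitted.
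\end{abstract}

\section{\large Introduction}

The conditional mean of a nonlinear time series is hard to estimate when it involves many lags. Sufficient dimension reduction looks for a few linear combinations of the lags that determine it. Cook and Li (2002) introduced the central mean subspace for this purpose in regression, and Park et al.\ (2009) introduced its time series version (TS-CMS).

Zhu and Zeng (2006) recovered the central mean subspace from the Fourier transform of the density-weighted gradient of the mean function. Zeng and Zhu (2010) treated general integral transforms and unknown densities, building on the trimmed average derivative estimator of H\"ardle and Stoker (1989). Xu et al.\ (2026) recently gave a self-contained treatment of a Fourier estimator for independent Gaussian predictors. The method was carried over to time series by Samadi and De Alwis (2023), abbreviated SD below. Their main result is the asymptotic normality of the estimated candidate matrix, for normal lag vectors (their Theorem 2) and for an unknown density (their Theorem 3). Their approach rests on Hoeffding's decomposition and a projection lemma for dependent U- and V-statistics. We know of no other proof for time series.

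In this paper, we factor the double sum that defines the estimator, so that no degenerate U-statistic has to be bounded. The devices we use have precedents. Writing a V-statistic as a squared Hilbert norm is classical; see Dehling et al.\ (2015). The division of the kernel case into an empirical term and a smooth functional of the density follows Newey and McFadden (1994). For the empirical term we adapt the double centering argument of Chen et al.\ (2022). Semenova et al.\ (2023) leave out neighboring blocks of a time series, and Shi and Shah (2026) use stability under block deletion. Our contribution to this step is a block length for which one estimate controls both the estimated score and the random trimming indicator.

Our statements differ from those of SD in three respects. First, SD give the lag-zero covariance of the influence function as the limiting covariance. It must be replaced by the long-run covariance (Model \ref{mod:1}). Second, their Theorem 3 refers to assumptions (A1)--(A9) in a supplement that was not available to us. We keep their trimmed estimator and their rate conditions (a)--(c), but state our own regularity conditions, and we cannot certify that these follow from (A1)--(A9). Third, we display the trimming bias. Asymptotic normality is obtained when this bias is negligible, and can fail otherwise (Proposition \ref{prop:1}).

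Section 2 fixes the setting, and Section 3 factors the candidate matrix and its estimator. Section 4 states the limit theorems, numbered as in SD. Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

\section{\large Central Mean Subspace in Time Series}

Let $\{y_t\}$ be strictly stationary, and put $X_t=(y_{t-1},\dots,y_{t-p})^T$ and $Z_t=(X_t,y_t)$. A series of length $N$ yields $n=N-p$ such pairs, which we label $1,\dots,n$. Write $Z=(X,y)$ for a generic pair, $PF=\E F(Z)$, and $P_nF=n^{-1}\sum_tF(Z_t)$. When $F$ is a random function, $P$ integrates only over its argument. Let $m(x)=\E[y\mid X=x]$. We assume that $X$ has a $C^1$ density $f$, with support $\Omega=\{f>0\}$ and score $G=\nabla f/f$.

\begin{Definition}
A subspace of $\R^p$ is a mean dimension reduction subspace if $m(X)$ is almost surely a function of the projection of $X$ onto it. The TS-CMS is the intersection of these subspaces, and $d$ denotes its dimension.
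\end{Definition}

Let $\beta(k)$ be the total variation distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge k}$ and the product of their laws. The following condition also fixes a moment exponent $r$.
\begin{itemize}
\item[(C1)] Either $\beta(q)=0$ for some $q$ and $r=2$, or $\beta(k)$ decays geometrically and $r>2$.
\end{itemize}
The first alternative is the $m$-dependence used by SD. We use the classical central limit theorem in the following form. Under (C1), if $U$ is vector valued and $P|U|^r<\infty$, then
\begin{equation}\label{clt}
\sqrt n\,(P_n-P)U\xrightarrow{\mathcal D}\mathcal N(0,\Gamma(U)),\qquad
\Gamma(U)=\sum_{k\in\mathbb Z}\Cov\big(U(Z_0),U(Z_k)\big).
\end{equation}
See Brockwell and Davis (1991, Theorem 6.4.2) and Ibragimov (1962) for the two alternatives.

\section{\large Fourier Method to Estimate the TS-CMS}

\subsection{The Candidate Matrix as a Gram Matrix}

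Let $W$ be the $\mathcal N(0,\sigma^2I_p)$ density. Let $\mathcal H$ be the real Hilbert space of functions $u:\R^p\to\mathbb C^p$ with $\|u\|^2=\int|u|^2W\,d\omega<\infty$. For $u,v\in\mathcal H$, define the $p\times p$ matrix
\[
u\otimes v=\mathrm{Re}\int u(\omega)\overline{v(\omega)}^{\,T}W(\omega)\,d\omega .
\]
This product is bilinear, $(u\otimes v)^T=v\otimes u$, and $|u\otimes v|\le\|u\|\|v\|$ in the Frobenius norm. Suppressing the argument $\omega$, put
\[
e(x)=\exp(i\omega^Tx),\qquad \phi(x,a)=(a+i\omega)e(x),\qquad \xi(z)=-y\,\phi(x,G(x)),
\]
where $a\in\R^p$. Then $\|\phi(x,a)\|^2=|a|^2+p\sigma^2$ and $\|\phi(x,a)-\phi(x,a')\|=|a-a'|$. Hence
\[
\|\xi\|\le C\Lambda,\qquad\text{where }\Lambda(z)=(1+|y|)(1+|G(x)|).
\]
Throughout, $C$ is a constant that does not depend on $n$ and may change from line to line. With $\Delta=x-x'$, a Gaussian integral gives
\[
\xi(z)\otimes\xi(z')=yy'\exp(-\sigma^2|\Delta|^2/2)\left[\sigma^2I_p+(G(x)-\sigma^2\Delta)(G(x')+\sigma^2\Delta)^T\right].
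\]
This is the kernel $\mathbf J_{FMT}$ of SD. (They print the opposite sign for $\Delta$ and for the normal score; the two changes cancel under normality.) The candidate matrix $\mathbf M_{FMT}$ is the mean of this kernel over two independent copies of $Z$, so it equals
\[
M=\psi\otimes\psi,\qquad \psi=P\xi .
\]
For completeness we include the identification result, whose idea is due to Zhu and Zeng (2006). Convexity is used to pass from a vanishing derivative to constancy along lines.

\begin{theorem}\label{th:1}
Suppose that $m$ is $C^1$ and $P\Lambda+P|\nabla m|<\infty$. Then $\psi=P(e\nabla m)$, and the column space of $M$ is $\mathrm{span}\{\nabla m(x):x\in\Omega\}$. If $\Omega$ is convex, this space is the TS-CMS.
\end{theorem}

\subsection{Estimation of the Candidate Matrix}

Given a score estimate $\widehat G$ and trimming indicators $\widehat I_t$, put
\[
\widehat\xi_t=-y_t\,\phi(X_t,\widehat G(X_t))\,\widehat I_t,\qquad \ph=n^{-1}\sum_t\widehat\xi_t .
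\]
The estimator $\Mh$ of SD is $n^{-2}\sum_{t,s}\widehat\xi_t\otimes\widehat\xi_s=\ph\otimes\ph$ with one modification. When $0<|s-t|<p$, the score and the indicator at the later time are computed from a conditional density given the earlier lag vector. Fewer than $2pn$ terms are modified, and $\E[\Lambda(Z_t)\Lambda(Z_s)]\le P\Lambda^2$. Therefore, if $P\Lambda^2<\infty$ and every modification has norm at most $c_n\Lambda(Z_t)\Lambda(Z_s)$, where $c_n=o_p(\sqrt n)$, then
\begin{equation}\label{gram}
\Mh=\ph\otimes\ph+o_p(n^{-1/2}).
\end{equation}

\section{\large Consistency of the Estimators}

The next lemma replaces Hoeffding's decomposition. For an $\mathcal H$-valued function $\zeta$, let
\[
Q_\zeta(z)=\psi\otimes\zeta(z)+\zeta(z)\otimes\psi .
\]

\begin{lem}\label{lem:1}
Assume (C1) and \eqref{gram}. Suppose that $P\|\zeta\|^r<\infty$, that $t_n\to0$, and that in $\mathcal H$
\begin{equation}\label{lin}
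\ph-\psi=(P_n-P)\zeta+o_p(n^{-1/2})+O_p(t_n).
\end{equation}
Then
\begin{equation}\label{exp}
\Mh-M=(P_n-P)Q_\zeta+o_p(n^{-1/2})+O_p(t_n).
\end{equation}
If $t_n=o(n^{-1/2})$, then
\begin{equation}\label{limit}
\sqrt N\,\vect(\Mh-M)\xrightarrow{\mathcal D}\mathcal N\big(0,\Gamma(\vect\,Q_\zeta)\big).
\end{equation}
\end{lem}

\subsection{Asymptotic Properties Under Normality}

Suppose that $X\sim\mathcal N(0,\Sigma)$, so that $G(x)=-\Sigma^{-1}x$. There is no trimming, and the conditional score at lag $k$ has the form $A_kX_s$. SD obtain $A_k$ by inverting a conditional covariance matrix, which is singular when the lag vectors overlap. We allow any matrices $A_k=O_p(1)$, including any fixed generalized inverse.

\begin{theorem}\label{th:2}
Assume (C1) and $X\sim\mathcal N(0,\Sigma)$, with $\Sigma$ nonsingular.
\begin{itemize}
\item[(i)] If $\widehat G=G$, then \eqref{exp} and \eqref{limit} hold with $t_n=0$ and $\zeta=\xi$.
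\item[(ii)] If $\widehat G(x)=-\widehat\Sigma^{-1}x$, where $\widehat\Sigma=P_n(xx^T)+O_p(n^{-1})$, they hold with $t_n=0$ and
\[
\zeta(z)=\xi(z)-\Sigma^{-1}(xx^T-\Sigma)\Sigma^{-1}\E[yXe(X)].
\]
\end{itemize}
\end{theorem}

Part (i) gives the expansion in Theorem 2 of SD, since $Q_\xi$ is their $\mathbf J^{(1)}_{FMTn}$ and $PQ_\xi=2M$. Their proof treats $\Sigma$ as known. Part (ii) accounts for its estimation.

\subsection{Asymptotic Properties Under General Assumptions}

Let $K(u)=\prod_{j=1}^p\kappa(u_j)$ and $K_h(u)=h^{-p}K(u/h)$. For a deterministic bandwidth $h$ (the $a_N$ of SD) and threshold $b$, take
\[
\fh(x)=n^{-1}\sum_tK_h(x-X_t),\qquad \widehat G=\nabla\fh/\fh,\qquad \widehat I_t=1\{\fh(X_t)>b\}.
\]
For $0<k=s-t<p$, let $\fh_k$ be the product kernel estimate, with the same $\kappa$ and $h$, of the density of the $p+k$ distinct coordinates of $(X_s,X_t)$. The conditional density estimate is $\fh_k/\fh(X_t)$. It is also trimmed at $b$, and its logarithmic gradient in the coordinates of $X_s$ is the conditional score. We impose the following conditions.

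\begin{itemize}
\item[(C2)] The density $f$ has bounded continuous derivatives of orders $0,\dots,\ell$, where $\ell\ge2$. The function $m$ is $C^1$, and $P\Lambda^r+P|\nabla m|^r<\infty$.
\item[(C3)] The kernel $\kappa$ is $C^2$, with $|\kappa|+|\kappa'|+|\kappa''|\le C(1+|u|)^{-\ell-2}$, $\int\kappa=1$, and $\int u^j\kappa=0$ for $0<j<\ell$.
\item[(C4)] Let $w(x)=\E[\Lambda^2\mid X=x]$. There are $b_0>0$ and a bounded $C^1$ vector field $V$ with integrable divergence such that $V^T\nabla f\ge wf^2$ on $\{0<f<b_0\}$.
\end{itemize}

Condition (C4) rules out flat stretches in the tails of $f$, and is used only to control the trimming indicator. For a centered Gaussian series it holds with $V=C(1+|x|^2)\nabla f$. It holds with $V=C\nabla f$ if $\E[y^2\mid X]$ is bounded, the Laplacian of $f$ is integrable, and $|G|$ is bounded away from zero where $f$ is small.

\begin{theorem}\label{th:3}
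Assume (C1)--(C4), and suppose that
\begin{itemize}
\item[(a)] $h\to0$, $b\to0$, and $h/(b\log N)\to0$;
\item[(b)] $b^4N^{1-\epsilon}h^{2p+2}/\log N\to\infty$ for some $\epsilon>0$;
\item[(c)] $Nh^{2\ell-2}\to0$.
\end{itemize}
Then the expansion \eqref{exp} holds with
\begin{align*}
\zeta(z)&=e(x)\nabla m(x)-(y-m(x))\,\phi(x,G(x)),\\
t_n&=\E\big[\,|m(X)|\,(1+|G(X)|)\,1\{f(X)\le2b\}\big]\to0 .
\end{align*}
In particular, $\Mh$ is consistent. If the trimming bias is negligible, in the sense that $t_n=o(n^{-1/2})$, then $\Mh$ has the normal limit \eqref{limit}.
\end{theorem}

The matrix $\psi\otimes\zeta$ is the $\mathcal R$ of SD, when their formula is read with independent arguments and with its second factor conjugated. Thus $Q_\zeta=\mathcal R+\mathcal R^T$. The requirement on $t_n$ is an absolute version of the trimming condition of H\"ardle and Stoker (1989).

\section{\large Examples}

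\begin{exmp}\label{mod:1}
(Lagged covariances) Let $p=1$, and let $\{y_t\}$ be a centered Gaussian MA(1) series with variance one and lag-one correlation $a\ne0$.
\end{exmp}
Here $\psi(\omega)=a\exp(-\omega^2/2)$. With $\lambda=\sigma^2/(1+\sigma^2)$, we obtain
\[
Q_\xi(z)=2a(1+\lambda)(1+\sigma^2)^{-1/2}\,yx\exp(-\lambda x^2/2).
\]
As $\sigma\to0$, the 2-dependent variables $Q_\xi(Z_t)$ converge in $L^2$ to $2ay_ty_{t-1}$. The autocovariances of $y_ty_{t-1}$ are $1+a^2$ at lag zero, $a^2$ at lag one, and zero afterwards. So the variance of $Q_\xi$ tends to $4a^2(1+a^2)$, while $\Gamma(Q_\xi)$ tends to $4a^2(1+3a^2)$. The lag-zero formula is therefore incorrect for every sufficiently small $\sigma>0$.

\begin{exmp}
(Nonlinear mean function) Let $p=1$ and $y_t=m(y_{t-1})+\varepsilon_t$, where $m$ is $C^1$ with compact support and the innovations are independent standard normal variables.
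\end{exmp}
Doeblin's condition gives (C1). The density $f$ is a mixture of normal densities with bounded means, so $G(x)=-x+O(1)$. Hence (C2) holds for every $\ell$, (C4) holds with $V=Cf'$, and $t_n=0$ for large $n$. Conditions (a)--(c) hold for $h=b=N^{-1/9}$ and $\ell=6$. Thus all the hypotheses of Theorem \ref{th:3} can be met together.

The requirement on $t_n$ is nevertheless restrictive. Suppose that
\begin{equation}\label{ridge}
m\not\equiv0\text{ on }\Omega,\qquad v^T\nabla m\equiv0\text{ on }\Omega\ \text{ for some unit vector }v.
\end{equation}
For convex $\Omega$, the second property means that $d<p$. Integrating $|m|\,|v^T\nabla f|\,1\{f\le2b\}$ along lines parallel to $v$ shows that $t_n/b$ is bounded away from zero, so (b) forces $\sqrt n\,t_n\to\infty$. The next result shows that, for bounded series and for Gaussian series, the normal limit itself then fails.

\begin{Prop}\label{prop:1}
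Assume (C1)--(C4), (a)--(c), and \eqref{ridge}. If the series is bounded, or centered and Gaussian, then the trimmed kernel estimator satisfies $\sqrt N\,v^T(\Mh-M)v\to\infty$ in probability.
\end{Prop}

An instance is $y_t=\varepsilon_t+\varepsilon_{t-2}$ with standard normal innovations and $p=2$, where $m(x)=x_2/2$. Any assumptions under which Theorem 3 of SD holds must exclude such cases.

\section{\large Conclusion and Discussion}

The limit theory of the Fourier candidate matrix reduces to that of one average in $\mathcal H$. Under normality nothing more is needed. For an estimated density, condition (b) makes a single quantity, $\tau$ in \eqref{rates}, tend to zero, and this controls both the empirical term and the quadratic remainder. No assumption on the joint densities of different lag vectors is used. In the cases of Proposition \ref{prop:1}, a normal limit centered at $M$ would require a bias correction or a threshold smaller than (b) allows. We have not studied these modifications.

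\section*{\large Appendix: Proofs of Propositions and Theorems}

\pf{Proof of Theorem \ref{th:1}}
For each $\omega$, the function $mfe$ and its gradient $f\{e\nabla m+m\phi(x,G)\}$ are integrable. The gradient therefore integrates to zero, which gives $\psi=P(e\nabla m)$. Let $\mathcal S_0$ be the span of the gradients. By uniqueness of Fourier transforms, $v^TMv=\|v^T\psi\|^2$ vanishes exactly when $f\,v^T\nabla m\equiv0$, that is, when $v\perp\mathcal S_0$. Since $M$ is symmetric and nonnegative definite, its column space is $\mathcal S_0$.

If $v$ is orthogonal to a mean dimension reduction subspace, then $m(x+sv)=m(x)$ for almost all, and hence all, $x$ with $x,x+sv\in\Omega$. So $v\perp\mathcal S_0$, and every such subspace contains $\mathcal S_0$. If $\Omega$ is convex, integration along a segment gives $m(x)=m(x')$ whenever $x,x'\in\Omega$ and $x-x'\perp\mathcal S_0$. Thus $\mathcal S_0$ is itself such a subspace. \eop

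\pf{Proof of Lemma \ref{lem:1}}
For every $\mathcal H$-valued $F$, we have
\begin{equation}\label{var}
n\,\E\|(P_n-P)F\|^2\le C\,(P\|F\|^r)^{2/r}.
\end{equation}
To see this, center $F$ and expand the square. Under $m$-dependence only the lags below $q$ contribute. In the mixing case, H\"older's inequality shows that two laws $\mu,\nu$ at total variation distance $\beta$ satisfy
\begin{equation}\label{tv}
\Big|\int U\,d(\mu-\nu)\Big|\le(2\beta)^{1-2/r}\Big(\int|U|^{r/2}\,d(\mu+\nu)\Big)^{2/r}.
\end{equation}
So the term at lag $k$ is at most $C\beta(k)^{1-2/r}(P\|F\|^r)^{2/r}$, which is summable.

Now put $u=\ph-\psi$. By \eqref{lin} and \eqref{var}, $\|u\|=O_p(n^{-1/2}+t_n)$. Substituting \eqref{lin} in
\[
\ph\otimes\ph-\psi\otimes\psi=\psi\otimes u+u\otimes\psi+u\otimes u
\]
gives \eqref{exp}. Then \eqref{limit} follows from \eqref{clt}, since $N/n\to1$. \eop

\pf{Proof of Theorem \ref{th:2}}
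Every $y_t$ is normal, so $\Lambda$ has all moments. All the scores are linear with $O_p(1)$ coefficients, so \eqref{gram} holds with $c_n=O_p(1)$. In case (i), $\ph-\psi=(P_n-P)\xi$ exactly. In case (ii),
\[
\ph=P_n\xi+(\widehat\Sigma^{-1}-\Sigma^{-1})P_n(yxe).
\]
By \eqref{var}, $\widehat\Sigma-\Sigma$ and $(P_n-P)(yxe)$ are $O_p(n^{-1/2})$. Hence $\widehat\Sigma^{-1}-\Sigma^{-1}=-\Sigma^{-1}(\widehat\Sigma-\Sigma)\Sigma^{-1}+O_p(n^{-1})$, and \eqref{lin} follows. Lemma \ref{lem:1} applies in both cases. \eop

\pf{Preliminaries for Theorem \ref{th:3}}
We assume the hypotheses of the theorem and take $n$ large. By (c), $h$ is at most a negative power of $n$, so (a) gives $h^2\le b$. Define $\delta$ and $\tau$ as follows; the inequalities come from (b) and $\sqrt n\,\delta\ge1$:
\begin{equation}\label{rates}
\delta=\frac{n^{\epsilon/8}}{\sqrt{nh^p}},\qquad
\tau^2=\frac{\sqrt n\,\delta^2}{hb^2}\le n^{-\epsilon/4},\qquad
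\frac\delta h\le\tau^2b^2 .
\end{equation}

Lemmas \ref{lem:2} and \ref{lem:4} treat groups of observations separated by $q$ time steps as independent. This is exact under $m$-dependence. In the mixing case take $q=\lceil\log^2n\rceil$. By induction on the number of groups, their joint law is within $n\beta(q)$ of the product law, and $n\beta(q)=O(n^{-A})$ for every $A$. Lemma \ref{lem:2} concerns a probability, and the variables whose means are taken in Lemma \ref{lem:4} are bounded by $C(\sum_t\Lambda(Z_t))^2$. So by \eqref{tv}, each use of independence adds an error that is $O(n^{-A})$ for every $A$. We omit these errors from the displays.

Write $|g|_h=\sup|g|+h\sup|\nabla g|$. For an interval $B\subset\{1,\dots,n\}$, put
\[
D_B(x)=n^{-1}\sum_{t\in B}\{K_h(x-X_t)-\E K_h(x-X_t)\}.
\]

\begin{lem}\label{lem:2}
For every $A$, $\Pr\{|D_B|_h>\delta\sqrt{|B|/n}\}=O(n^{-A})$, uniformly over $B$ with $|B|h^p\ge1$. This holds for any $C^2$ function $K$ whose derivatives of orders $0,1,2$ are bounded and integrable.
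\end{lem}

\pf{Proof}
Fix $k>p+1$. Rosenthal's (1970) inequality states that independent centered variables satisfy $\E|\sum U_i|^k\le C\{(\sum\E U_i^2)^{k/2}+\sum\E|U_i|^k\}$. Morrey's inequality (Evans, 2010, Section 5.6) states that $\sup|u|^k\le C\int(|u|^k+|\nabla u|^k)$ for $u\in C^1(\R^p)$.

Let $U(x)$ be the centered sum of $K(x-X_t/h)$ over one residue class of $B$ modulo $q$. For $|\alpha|\le2$, the function $x\mapsto\E|\partial^\alpha K(x-X/h)|$ is at most $Ch^p$ and has integral at most $C$. Rosenthal's inequality therefore gives $\int\E|\partial^\alpha U|^k\le Cn(|B|h^p)^{k/2}$. By the inequalities of Morrey and Markov,
\[
\Pr\big\{\sup|U|+\sup|\nabla U|>q^{-1}n^{\epsilon/8}(|B|h^p)^{1/2}\big\}\le Cq^kn^{1-k\epsilon/8}.
\]
The $q$ sums $U(x)$ add up to $nh^pD_B(hx)$, and $k$ is arbitrary. \eop

Let $\mathcal G=\{g\in C^1:|g-f|_h\le3\delta\}$, and define
\[
F_g(z)=-y\,\phi\big(x,\nabla g(x)/g(x)\big)\,1\{g(x)>b\},\qquad\text{so that }\ \ph=P_nF_{\fh}.
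\]
Taylor's formula and (c) give $|\E\fh-f|_h\le Ch^\ell\le\delta$. So by Lemma \ref{lem:2}, $|\fh-f|_h\le2\delta$ except with probability $O(n^{-A})$. For $g\in\mathcal G$, \eqref{rates} gives
\begin{equation}\label{score}
|\nabla g|/g\le1+2|G|\ \text{ on }\{g>b\},\qquad\text{and hence }\ \|F_g\|\le C\Lambda .
\end{equation}

\begin{lem}\label{lem:3}
For $g\in\mathcal G$ and $0<\eta\le3\delta$, put $H_{g,\eta}=\Lambda\,\big(\eta/(hb)+1\{|g-b|\le\eta\}\big)$. Then $\|F_{g'}-F_g\|\le CH_{g,\eta}$ for all $g'\in\mathcal G$ with $|g'-g|_h\le\eta$, and
\[
PH_{g,\eta}\le\frac{C\eta}{hb},\qquad PH_{g,\eta}^2\le C\Big(\frac{\eta^2}{h^2b^2}+\frac\eta b\Big).
\]
\end{lem}

\pf{Proof}
Where both $g$ and $g'$ exceed $b$, their scores differ by at most $C(1+|G|)\eta/(hb)$, by \eqref{score}. Where exactly one does, $x$ lies in $\mathcal L=\{|g-b|\le\eta\}$. This proves the first claim.

It remains to show that $P(\Lambda^21_{\mathcal L})=\int_{\mathcal L}wf\le C\eta/b$. On $\mathcal L$ we have $b/2\le f\le2b$. So (C4), \eqref{rates} and $w\ge1$ give $V^T\nabla g\ge wf^2-C\delta/h\ge bwf/4$ there. The Lipschitz function $T=\min\{(g-b+\eta)_+,2\eta\}$ has gradient $1_{\mathcal L}\nabla g$ almost everywhere. It vanishes outside $\{f\ge b/2\}$, which is compact because $f$ is Lipschitz and integrable. Hence
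\[
\frac b4\int_{\mathcal L}wf\le\int V^T\nabla T=-\int T\,\mathrm{div}\,V\le2\eta\int|\mathrm{div}\,V|. \tag*{$\square$}
\]

\begin{lem}\label{lem:4}
$(P_n-P)(F_{\fh}-\xi)=o_p(n^{-1/2})$.
\end{lem}

\pf{Proof}
Since $F_f=\xi1\{f>b\}\to\xi$ in $L^r(P)$, \eqref{var} allows us to replace $\xi$ by $F_f$. Divide $\{1,\dots,n\}$ into consecutive blocks $B_j$ with lengths between $L$ and $2L$, where
\[
L=\lceil\sqrt n\,h\rceil .
\]
By (b), $Lh^p\ge1$ and $L\ge q$. Obtain $g_j$ from $\fh$ by subtracting the $D_{B_i}$ with $|i-j|\le1$. Obtain $g_{jk}$ by subtracting those with $|i-j|\le1$ or $|i-k|\le1$. Put
\[
\eta=6\delta\sqrt{2L/n}\le12\,\tau bh/\sqrt n .
\]
By Lemma \ref{lem:2}, there is an event $\mathcal E$ of probability $1-O(n^{-A})$ on which $\fh$ and all $g_j,g_{jk}$ lie in $\mathcal G$, with $|\fh-g_j|_h\le\eta$ and $|g_j-g_{jk}|_h\le\eta$. Lemma \ref{lem:3} gives, for $g\in\mathcal G$,
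\begin{equation}\label{three}
PH_{g,\eta}\le C\tau/\sqrt n,\qquad PH_{f,3\delta}^2\le C\tau,\qquad PH_{g,\eta}^2\le C\tau L/n .
\end{equation}
Let $S_j(g)=\sum_{t\in B_j}\{(F_g-F_f)(Z_t)-P(F_g-F_f)\}$ for $g\in\mathcal G$, and let $S_j(g)=0$ otherwise. We must show that $\sum_jS_j(\fh)=o_p(\sqrt n)$.

Let $\mathcal F_j$ be generated by the observations in the blocks $B_i$ with $|i-j|\ge2$. It determines $g_j$ and $g_{jk}$, and is independent of the observations in $B_j$. The first bound in \eqref{three} therefore gives
\[
\E\Big[1_{\mathcal E}\sum_j\|S_j(\fh)-S_j(g_j)\|\Big]\le C\tau\sqrt n .
\]

We next bound the second moment of $\sum_jS_j(g_j)$. For a fixed function $F$, a centered sum over one block has second moment at most $CqL\,P\|F\|^2$. Conditioning on $\mathcal F_j$ and using the second bound in \eqref{three}, we get $\E\|S_j(g_j)\|^2\le CqL\tau$. So the pairs with $|j-k|\le1$ contribute at most $Cqn\tau$.

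If $|j-k|\ge2$, then $S_k(g_{jk})$ is $\mathcal F_j$-measurable, while $S_j(g_j)$ and $S_j(g_{jk})$ have mean zero given $\mathcal F_j$. The same holds with $j$ and $k$ exchanged. Thus
\[
\E\langle S_j(g_j),S_k(g_k)\rangle=\E\big\langle S_j(g_j)-S_j(g_{jk}),\,S_k(g_k)-S_k(g_{jk})\big\rangle .
\]
Condition the first difference on $\mathcal F_j$. Use the third bound in \eqref{three} when $g_j$ and $g_{jk}$ lie in $\mathcal G$ within distance $\eta$, and use \eqref{score} otherwise. This bounds its second moment by $CqL(\tau L/n+n^{-A})$, and the second difference obeys the same bound. There are at most $(n/L)^2$ pairs, so the Cauchy--Schwarz inequality yields
\[
\E\Big\|\sum_jS_j(g_j)\Big\|^2\le Cqn\tau+o(1)=o(n). \tag*{$\square$}
\]

\pf{Proof of Theorem \ref{th:3}}
Dominated convergence gives $t_n\to0$. By Lemma \ref{lem:1}, it suffices to verify \eqref{lin} and \eqref{gram}. Put $\rho=\nabla(mfe)/f=e\nabla m+m\phi(x,G)$, so that $\zeta=\xi+\rho$. Both $\xi$ and $\rho$ are in $L^r(P)$, by (C2) and Jensen's inequality. Since $\ph-\psi=(P_n-P)F_{\fh}+P(F_{\fh}-\xi)$, Lemma \ref{lem:4} reduces \eqref{lin} to
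\begin{equation}\label{mean}
P(F_{\fh}-\xi)=(P_n-P)\rho+o_p(n^{-1/2})+O_p(t_n).
\end{equation}

\emph{Integration by parts.} Fix a smooth $\chi_0:\R\to[0,1]$ equal to $0$ below $3/2$ and to $1$ above $2$. Put $\chi=\chi_0(f/b)$ and
\[
\rho_n=\nabla(\chi mfe)/f=\chi\rho+(f/b)\,\chi_0'(f/b)\,meG .
\]
By dominated convergence, $\rho_n\to\rho$ in $L^r(P)$. Work on the event $\fh\in\mathcal G$. In $P(F_{\fh}-\xi)$ we may replace $y$ by $m(x)$. The part of the integral with weight $1-\chi$ is then $O(t_n)$, by \eqref{score}. On the compact support of $\chi$, we have $\fh>b$ and $\widehat G-G=\nabla\log(\fh/f)$. So the remaining part is
\[
-\int\chi mfe\,\nabla\log(\fh/f)=\int\rho_nf\log(\fh/f)=\int\rho_n(\fh-f)+O(\delta^2/b^2),
\]
where we used $|\log(1+u)-u|\le u^2$ for $|u|\le1/2$. By \eqref{rates}, $\delta^2/b^2=o(n^{-1/2})$. Writing $T_hu(x)=\int K(v)u(x+hv)\,dv$, we have exactly
\begin{equation}\label{split}
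\int\rho_n(\fh-f)=(P_n-P)T_h\rho_n+\int\rho_n(\E\fh-f).
\end{equation}

\emph{The first term of \eqref{split}.} Since $f\ge0$ has bounded second derivatives, $f(x-hv)\le2f(x)+Ch^2|v|^2$. As $h^2\le b$, Jensen's inequality gives
\[
P\|T_hu\|^r\le C\int\|u\|^r(f+h^2)\le CP\|u\|^r
\]
for every $u$ that vanishes on $\{f\le b\}$. Apply this to $\rho_n-u_c$, where $u_c=\rho1\{f>c\}$ and $c>0$ is fixed. Since $u_c\in L^r(dx)$, we have $T_hu_c\to u_c$ in $L^r(dx)$, and hence in $L^r(P)$. Therefore $\limsup_nP\|T_h\rho_n-\rho\|^r\le CP\|\rho-u_c\|^r$, which tends to zero with $c$. By \eqref{var}, the first term is $(P_n-P)\rho+o_p(n^{-1/2})$.

\emph{The second term of \eqref{split}.} Let $\theta=1/(p+1)$. Since $\int(1+|x|^2)f<\infty$, H\"older's inequality gives $\int f^{1-\theta}<\infty$, and so $\int_{f>b}f^{-1}\le Cb^{\theta-2}$. By the Cauchy--Schwarz inequality, (a) and (c), the second term has norm at most
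\[
Ch^\ell\,(P\|\rho_n\|^2)^{1/2}\,b^{\theta/2-1}\le Ch^{\ell-1}h^{\theta/2}\log N=o(n^{-1/2}).
\]
This proves \eqref{mean}.

\emph{Overlapping lag vectors.} Let $\bar K(u)=\prod_{j=1}^p(1+u_j^2)^{-1}$ and $0<k<p$. By (C3), and by Lemma \ref{lem:2} applied to $\bar K$,
\[
\sup|\nabla\fh_k|\le Ch^{-k-1}\sup_x\,n^{-1}\sum_t\bar K_h(x-X_t)=O_p(h^{-p}).
\]
Also $\sup|\nabla\fh|=O_p(1)$. In a modified term that survives trimming, $\fh(X_t)>b$ and $\fh_k>b^2$. So the conditional scores in these terms are uniformly $O_p(h^{-p}b^{-2})$, which is $o_p(\sqrt n)$ by (b). Together with \eqref{score}, this gives \eqref{gram}. \eop

\pf{Proof of Proposition \ref{prop:1}}
By Lemmas \ref{lem:3} and \ref{lem:4}, \eqref{var} and \eqref{rates},
\[
\ph=PF_f+O_p\big(n^{-1/2}+\delta/(hb)\big)=PF_f+o_p(b).
\]
Write $f=(f-b)+b$ in $v^TPF_f=-\int_{f>b}m\,v^T\nabla(fe)$. The first part vanishes on integration by parts, by \eqref{ridge}. This leaves
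\[
v^TPF_f=-ib\,u_b,\qquad u_b(\omega)=v^T\omega\int_{f>b}m(x)\exp(i\omega^Tx)\,dx .
\]
If $\Omega$ is bounded, then $u_b$ converges in $L^2(W)$ to $u_0$, which is nonzero by uniqueness of Fourier transforms. In the Gaussian case, fix $0<c<\sup f$. For $b\le c$, the set $\{f>b\}$ is the ellipsoid $\{f>c\}$ dilated by some $R\ge1$, and $m$ is linear. Hence $u_b(\omega)=R^pu_c(R\omega)$, and
\[
\|u_b\|^2=R^p\int|u_c(\omega)|^2W(\omega/R)\,d\omega\ge\|u_c\|^2>0 .
\]
In both cases $\liminf\|u_b\|>0$. Now $v^TMv=0$ by Theorem \ref{th:1}, $v^T\Mh v=\|v^T\ph\|^2+o_p(n^{-1/2})$ by \eqref{gram}, and $\sqrt N\,b^2\to\infty$ by (b). \eop

\section*{\large References}

\rf Brockwell P. J., and Davis R. A., (1991). {\em Time Series: Theory and Methods}, 2nd ed. Springer.

\rf Chen Q., Syrgkanis V., and Austern M., (2022). Debiased Machine Learning without Sample-Splitting for Stable Estimators. arXiv:2206.01825.

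\rf Cook R. D., and Li B., (2002). Dimension Reduction for Conditional Mean in Regression. {\em Annals of Statistics}. 30, 455--474.

\rf Dehling H., Sharipov O. Sh., and Wendler M., (2015). Bootstrap for Dependent Hilbert Space-Valued Random Variables with Application to von Mises Statistics. {\em Journal of Multivariate Analysis}. 133, 200--215.

\rf Evans L. C., (2010). {\em Partial Differential Equations}, 2nd ed. American Mathematical Society.

\rf H\"ardle W., and Stoker T. M., (1989). Investigating Smooth Multiple Regression by the Method of Average Derivatives. {\em Journal of the American Statistical Association}. 84, 986--995.

\rf Ibragimov I. A., (1962). Some Limit Theorems for Stationary Processes. {\em Theory of Probability and Its Applications}. 7, 349--382.

\rf Newey W. K., and McFadden D., (1994). Large Sample Estimation and Hypothesis Testing. In {\em Handbook of Econometrics}, Vol.\ 4, 2111--2245. Elsevier.

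\rf Park J. H., Sriram T. N., and Yin X., (2009). Central Mean Subspace in Time Series. {\em Journal of Computational and Graphical Statistics}. 18, 717--730.

\rf Rosenthal H. P., (1970). On the Subspaces of $L^p$ ($p>2$) Spanned by Sequences of Independent Random Variables. {\em Israel Journal of Mathematics}. 8, 273--303.

\rf Samadi S. Y., and De Alwis T. P., (2023). Fourier Methods for Sufficient Dimension Reduction in Time Series. arXiv:2312.02110. (Our comments refer to this version. A journal version appeared in {\em The Canadian Journal of Statistics}, 2025, e70027.)

\rf Semenova V., Goldman M., Chernozhukov V., and Taddy M., (2023). Inference on Heterogeneous Treatment Effects in High-Dimensional Dynamic Panels under Weak Dependence. {\em Quantitative Economics}. 14, 471--510.

\rf Shi J., and Shah R. D., (2026). Conditional Independence Testing in Time Series. arXiv:2609.20772.

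\rf Xu J., Jia Y., Chen Y., and Chen X., (2026). Finite-Smoothing Efficiency and Inference in Single-Index Models. arXiv:2611.22384.

\rf Zeng P., and Zhu Y., (2010). An Integral Transform Method for Estimating the Central Mean and Central Subspaces. {\em Journal of Multivariate Analysis}. 101, 271--290.

\rf Zhu Y., and Zeng P., (2006). Fourier Methods for Estimating the Central Subspace and the Central Mean Subspace in Regression. {\em Journal of the American Statistical Association}. 101, 1638--1651.

\end{document}
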